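\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,enumitem,hyperref}
\calclayout
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theo]{Definition}
\newtheorem{example}[theo]{Example}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cC}{\mathscr{C}}
\newcommand{\cT}{\mathscr{T}}
\newcommand{\cU}{\mathscr{U}}
\newcommand{\cV}{\mathscr{V}}
\newcommand{\cW}{\mathscr{W}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fri}{\mathfrak{i}}
\newcommand{\fJ}{\mathfrak{J}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\p}{\partial}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\oL}{\overline{\Lambda}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\lw}{lw}
\DeclareMathOperator{\rank}{rank}

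\title[Counting the flows that generate a Lie bracket]{Counting the flows that generate\\ an iterated Lie bracket}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The classical commutator formula behind the Chow-Rashevski\u\i\ Theorem produces a bracket $[X_{i_1},[\ldots,[X_{i_{r-1}},X_{i_r}]\ldots]]$ by composing $2^r+2^{r-1}-2$ flows. We study the least number of short-time flows that produces such a bracket on an open set, for $p\geq 2$ generic smooth vector fields in dimension $N$. If the indices are pairwise distinct, the classical number is optimal. If instead $p$ and $N\geq 2$ are fixed, the number required by the most expensive bracket of length $r$ has intermediate growth: for large $r$ it lies between $\exp(c\,r^{(N-1)/N})$ and $\exp(C r^{N/(N+1)})$. The larger exponent is the exact one for linear combinations of brackets. For generic systems in strictly triangular form and $N\geq 3$, we determine the exact exponent for single brackets, which is $(N-2)/(N-1)$.
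\end{abstract}
\maketitle

\section{Introduction}
Many proofs of the Chow-Rashevski\u\i\ Theorem rest on the following fact: {\it for any smooth vector fields $X_1,\ldots,X_p$ and any multi-index $I=(i_1,\ldots,i_r)$, there is a composition $G_{It}$ of their flows such that}
\begin{equation}\label{classical}
G_{It}(y)=y+t^rX_I|_y+O(t^{r+1})\ ,\qquad X_I:=[X_{i_1},[X_{i_2},\ldots,[X_{i_{r-1}},X_{i_r}]\ldots]]\ .
\end{equation}
The usual choice for $G_{It}$ is an iterated group commutator \cite{MM,FR}. It is the building block of the proof by Giannotti, Spiro and Zoppello \cite[Lemma 4.1]{GSZ}, who record that it consists of
\begin{equation}\label{nr}
n_r=2^r+2^{r-1}-2
\end{equation}
flows and carry this number into their estimates \cite[Cor.~5.1]{GSZ}. In the stabilising feedbacks of \cite{FMR}, it appears as the {\it switch-number} of the bracket. However, $n_r$ only measures one particular construction. {\it How many flows does the vector field $X_I$ actually need?}

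\smallskip
In this paper we study this question for generic vector fields in dimension $N$. We allow any small flow times, possibly of different orders of magnitude and adapted to the given vector fields. We ask only that the same times work at all points of some open set (\footnote{At a single point the problem is of a different nature: for bracket generating vector fields, the argument of \cite{Kr} fills a neighbourhood of the point with $2N$ flows, whatever the step.}). The answer depends on what is kept fixed.

On the one hand, {\it if the indices in $I$ are pairwise distinct, exactly $n_r$ flows are needed}, even on the real line. Exponentially many flows are also needed for some brackets of only two generic vector fields, provided that $N\geq r$. On the other hand, in the Chow-Rashevski\u\i\ Theorem both $p$ and $N$ are fixed, and then the growth is neither exponential nor polynomial. We prove that {\it for $p,N\geq2$ and large $r$, the most expensive bracket of length $r$ of a generic $p$-tuple needs between $\exp(c\,r^{(N-1)/N})$ and $\exp(Cr^{N/(N+1)})$ flows}. We do not close the gap between these two exponents, but we obtain the exact exponent in two cases. It is $N/(N+1)$ if linear combinations of brackets of length $r$ are admitted. It is $(N-2)/(N-1)$ {\it for single brackets of generic strictly triangular systems with $N\geq3$}. The triangular class contains the chained systems and, after a constant linear change of generators, all nilpotent approximations \cite{Be}.

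\smallskip
Short product formulas for commutators have been constructed for use in quantum simulation (see e.g. \cite{CW,CEM}), with emphasis on the order of accuracy for a given bracket. The closest lower bounds known to us concern words in free groups. A non-trivial word in the $r$-th term of the lower central series has at least $r$ syllables by Malestein and Putman \cite{MP}, and at least $2r$ (for $r\geq 2$) by Keren \cite{Ke}. The shortest Brunnian words in $r$ letters have length of order $r^2$ by Gartside and Greenwood \cite{GG}. These bounds are polynomial and do not involve a dimension. We know of no earlier superpolynomial bound for a prescribed bracket.

In fixed dimension the difficulty is that vector fields satisfy many Lie identities. Kirillov and Kontsevich \cite{KK} discovered that two generic vector fields on the line generate a Lie algebra of intermediate growth (see also \cite{Mo}). We prove the rough growth estimates that we need and claim no novelty for them. Our upper bounds combine such an estimate with controllability in a nilpotent group, in the spirit of \cite{MR,BLM}, and the lower bound for linear combinations is a count of parameters. The main point is the lower bound for a {\it single} bracket, on which a count of parameters gives no information. We show that a short composition of flows forces a certain matrix, built from a Fox derivative \cite{Fo} of the bracket, to have small rank. This is a version of Sylvester's catalecticant bound, known in complexity theory as the method of partial derivatives \cite{NW}. We then find a bracket for which the rank stays large modulo all the identities of dimension $N$.

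\smallskip
Flow numbers and the algebraic notation are introduced in \S\ref{sect2}. Generic tuples are defined in \S\ref{sect3}, which ends with the main statement, Theorem \ref{main}. Its proof occupies \S\ref{sect4}. The two exponential bounds and an explicit expensive bracket are in \S\ref{sect5}.

\section{Compositions of flows}\label{sect2}
\subsection{Patterns and flow numbers}
Since our problem is local, we work on $\bR^N$, with coordinates $y^j$ and $\p_j:=\p/\p y^j$. Let $X=(X_1,\ldots,X_p)$, $p\geq2$, be a tuple of $C^\infty$ vector fields. A {\it pattern of length $n$} is a sequence $\ell=(\ell_1,\ldots,\ell_n)$ in $\{1,\ldots,p\}$. We denote by $|\ell|_i$ the number of its entries equal to $i$ and set
$$\Phi_s:=\Phi^{X_{\ell_n}}_{s_n}\circ\ldots\circ\Phi^{X_{\ell_1}}_{s_1}\ ,\qquad s\in\bR^n\ .$$

\begin{definition}
The pattern $\ell$ {\it generates} a vector field $Y$ if there are a non-empty open set $\cU$ and sequences $s^{(h)}\to0$ in $\bR^n$ and $t_h\to0^+$ such that
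\begin{equation}\label{gen}
\lim_{h\to\infty}\frac{\Phi_{s^{(h)}}(y)-y}{t_h}=Y|_y\qquad\text{for any}\ y\in\cU\ .
\end{equation}
The {\it flow number} $\nu(Y)$ of $Y$ with respect to $X$ is the least length of such a pattern.
\end{definition}

Condition \eqref{gen} does not depend on the coordinates. It covers both \eqref{classical} and the approximating families of \cite[Lemma 4.2]{GSZ}. In particular, $\nu(X_I)\leq n_r$.

\subsection{Formal series and Fox derivatives}
Let $A=\bigoplus A_j$ be the free associative real algebra on the letters $x_1,\ldots,x_p$, graded by the length of words, and let $L=\bigoplus L_j\subset A$ be the free Lie algebra (see \cite{Re}). For $Q\in A$, the substitutions $x_i\mapsto X_i$ and $x_i\mapsto \ad X_i$ give operators $Q(X)$ on functions and $Q(\ad X)$ on vector fields. For $P\in L$, $P(X)$ is a vector field. Limits of formal series are always taken degree by degree.

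Given a pattern $\ell$, we set $g_0:=1$, $g_j(s):=e^{s_1x_{\ell_1}}\cdots e^{s_jx_{\ell_j}}$ and
$$g(s):=g_n(s)=\exp\Lambda(s)\ ,\qquad \Lambda(s)=\sum_{j\geq1}\Lambda_j(s)\ .$$
By the Baker-Campbell-Hausdorff formula, $\Lambda_j:\bR^n\to L_j$ is a homogeneous polynomial map of degree $j$. For any smooth function $\phi$,
\begin{equation}\label{taylor}
\text{the Taylor series of $\phi(\Phi_s(y))$ at $s=0$ is}\quad \big(g(s)(X)\phi\big)(y)\ .
\end{equation}

The {\it Fox derivatives} of a series $Q$ with constant term $Q_0$ are defined by $Q=Q_0+\sum_i(D_iQ)x_i$. For $P,P'\in L$ and any vector field $Z$,
\begin{gather}
D_i[P,P']=P\,D_iP'-P'D_iP\ ,\label{foxbr}\\
\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}P(X_1,\ldots,X_i+\varepsilon Z,\ldots,X_p)=(D_iP)(\ad X)Z\ .\label{foxvar}
\end{gather}
The first identity is immediate, and the second follows from it by induction on the degree. Moreover, from $g-1=\sum_jg_{j-1}(e^{s_jx_{\ell_j}}-1)$ we get
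\begin{equation}\label{foxg}
D_ig=\sum_{j:\,\ell_j=i}\int_0^{s_j}g_{j-1}e^{\tau x_i}\,d\tau\ ,\qquad (D_ig)x_i=\sum_{j:\,\ell_j=i}(g_j-g_{j-1})\ .
\end{equation}

\subsection{Shuffles and leading words}
Let $\Delta:A\to A\otimes A$ be the algebra homomorphism with $\Delta x_i=x_i\otimes1+1\otimes x_i$. Then $\Delta P=P\otimes1+1\otimes P$ for any $P\in L$. The graded dual $A^*=\bigoplus A_j^*$ is a commutative algebra under the {\it shuffle product} $\langle ff',Q\rangle:=\langle f\otimes f',\Delta Q\rangle$, and
\begin{equation}\label{grouplike}
\langle ff',\gamma\rangle=\langle f,\gamma\rangle\langle f',\gamma\rangle\qquad\text{for any product $\gamma$ of exponentials $e^{\tau x_i}$}\ .
\end{equation}
If $\{w^*\}$ is the basis dual to the words, $u^*v^*$ is the sum of the $w^*$ over all ways of interleaving $u$ and $v$ into a word $w$.

We order the words of a given length lexicographically, with $x_1<x_2<\ldots$, and denote by $u\star v$ the largest interleaving of $u$ and $v$. The {\it leading word} $\lw(f)$ of a non-zero homogeneous $f\in A^*$ is the largest $w$ with $\langle f,w\rangle\neq0$. The following facts are standard (cf. \cite{Ra,Re}).

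\begin{lem}\label{words}
If $u<u'$ have the same length, then $u\star v<u'\star v$. Consequently $\lw(ff')=\lw(f)\star\lw(f')$. Moreover, $u\star x_1^m=ux_1^m$.
\end{lem}
\begin{proof}
Replacing $u$ by $u'$ in the interleaving which gives $u\star v$ produces a larger word. This proves the first claim. The second follows because $u^*v^*$ has non-negative coefficients. The last one holds because moving a letter $x_1$ to the end of a word never makes the word smaller.
\end{proof}

\section{Generic tuples and the growth of flow numbers}\label{sect3}
\subsection{Generic tuples}
From now on, $\cC$ is one of the following two classes:
\begin{itemize}[leftmargin=15pt]
\item the class $\cV_N$ of all $p$-tuples of smooth vector fields on $\bR^N$, $N\geq1$;
\item the class $\cT_N$, $N\geq3$, of the smooth {\it strictly triangular} $p$-tuples
$$X_i=\delta_{i1}\p_1+\sum_{j=2}^Na_i^j(y^1,\ldots,y^{j-1})\,\p_j\ .$$
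\end{itemize}
Each is an affine space modelled on $\cW^p$. Here $\cW$ consists of all smooth vector fields in the first case, and of those of the form $\sum_{j\geq2}a^j(y^1,\ldots,y^{j-1})\p_j$ in the second. We give $\cC$ the topology of $C^\infty$ convergence on compact sets, in which the polynomial tuples are dense. Consider the spaces of identities
\begin{align*}
\fri&:=\{P\in L\ :\ P(X)=0\ \text{for all}\ X\in\cC\}\ ,\\
\fJ&:=\{Q\in A\ :\ Q(\ad X)Z=0\ \text{for all}\ X\in\cC,\ Z\in\cW\}\ .
\end{align*}
The first is an ideal of $L$. The second is a two-sided ideal of $A$, since $[X_i,\cW]\subset\cW$. Both are graded: for $X\in\cC$ and $\lambda\neq0$, the homothety $y\mapsto y/\lambda$ preserves $\cW$ and carries $\lambda X$ into $\cC$. By \eqref{foxvar},
\begin{equation}\label{DiJ}
D_i(\fri)\subset\fJ\ .
\end{equation}
We set $\fg:=L/\fri=\bigoplus\fg_j$ and $\fg_{\leq K}:=\bigoplus_{j\leq K}\fg_j$.

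\begin{definition}
A tuple $X\in\cC$ is {\it generic in $\cC$} if any $P\in L$, for which $P(X)$ vanishes on a non-empty open set, belongs to $\fri$.
\end{definition}

\begin{lem}
The generic tuples form a dense $G_\delta$ subset of $\cC$.
\end{lem}
\begin{proof}
Fix $K$ and a ball $\cU$. By Baire's Theorem, it suffices to show that the set of those $X$, for which $P\mapsto P(X)|_\cU$ is injective on $\fg_{\leq K}$, is open and dense. Injectivity means that some minor, formed with the values of a basis at finitely many points of $\cU$, is non-zero. This is an open condition.

Since $\dim\fg_{\leq K}<\infty$, there are finitely many $X^{(a)}\in\cC$ and points $y_a$ such that $P\mapsto(P(X^{(a)})|_{y_a})_a$ is injective. After translations, the $y_a$ lie in $\cU$ and have distinct first coordinates. A partition of unity in the variable $y^1$ gives $X^*\in\cC$ equal to $X^{(a)}$ near each $y_a$. One of the above minors is then non-zero at $X^*$. For any $X\in\cC$, its value at $X+\tau(X^*-X)$ is a non-zero polynomial in $\tau$, and density follows.
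\end{proof}

\subsection{The main theorem}
\begin{theo}\label{main}
Let $p\geq2$. There are constants $c,C,r_o>0$, depending only on $p$ and $N$, such that the following hold for any $r\geq r_o$, where $I$ runs through the multi-indices of length $r$.
\begin{itemize}[leftmargin=25pt]
\item[\rm(i)] If $N\geq3$ and $X$ is generic in $\cT_N$, then
$$\exp\big(c\,r^{\frac{N-2}{N-1}}\big)\leq\max_I\nu(X_I)\leq\exp\big(Cr^{\frac{N-2}{N-1}}\big)\ .$$
\item[\rm(ii)] If $N\geq2$ and $X$ is generic in $\cV_N$, then
$$\exp\big(c\,r^{\frac{N-1}{N}}\big)\leq\max_I\nu(X_I)\leq\exp\big(Cr^{\frac{N}{N+1}}\big)\ .$$
\item[\rm(iii)] If $N\geq1$ and $X$ is generic in $\cV_N$, then
$$\exp\big(c\,r^{\frac{N}{N+1}}\big)\leq\max_{P\in L_r}\nu(P(X))\leq\exp\big(Cr^{\frac{N}{N+1}}\big)\ .$$
\end{itemize}
The upper bounds hold in a stronger form. For either class $\cC$ and any $P\in L_r$, there are a pattern of length $n$ within the stated bound and a vector $\sigma\in\bR^n$ such that
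\begin{equation}\label{strong}
\Phi_{t\sigma}(y)=y+t^rP(X)|_y+O(t^{r+1})\qquad\text{for all}\ X\in\cC\ \text{and}\ y\in\bR^N\ .
\end{equation}
\end{theo}

For $\cC=\cV_N$, the expansion \eqref{strong} holds in every chart of an $N$-dimensional manifold. These shorter compositions may therefore replace the commutators $G_{It}$ in the proof of the Chow-Rashevski\u\i\ Theorem in \cite{GSZ}.

\section{Proof of Theorem \ref{main}}\label{sect4}
In \S\ref{lemmas} we translate \eqref{gen} into algebra and derive an inequality on ranks. In \S\ref{model} we construct the functionals to which that inequality is applied. The proof is completed in \S\ref{proof}.

\subsection{Three lemmas on compositions of flows}\label{lemmas}
Fix a pattern $\ell$ of length $n$. Let $\oL_j(s)\in\fg_j$ be the class of $\Lambda_j(s)$ and let $\oL_{\leq K}:=\sum_{j\leq K}\oL_j$. In \eqref{gen}, $t_h$ may be smaller than any power of $|s^{(h)}|$, so that Taylor's formula does not suffice. We need the following sharper estimate, which borrows the idea of the Bautin ideal.

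\begin{lem}\label{remainder}
For any sufficiently large $K$, any $X\in\cC$ and any $y\in\bR^N$,
$$\Phi_s(y)=y+\oL_{\leq K}(s)(X)|_y+O\big(|s|\,\|\oL_{\leq K}(s)\|\big)\qquad\text{as}\ s\to0\ .$$
\end{lem}
\begin{proof}
Let $c_a(s)$ be the coordinates of the $\oL_j(s)$, $j\geq1$, in a homogeneous basis of $\fg$. They are homogeneous polynomials of positive degrees. Let $\fb\subset\bR[s]$ be the ideal they generate and let $\fm:=(s_1,\ldots,s_n)$. For large $K$, the ideal $\fb$ is generated by the coordinates of $\oL_{\leq K}$. By homogeneity, all the other $c_a$ lie in $\fm\fb$, and so do all products of two or more $c_a$.

Let $F_X(s)$ be a component of $\Phi_s(y)-y-\oL_{\leq K}(s)(X)|_y$, defined on a small ball $\Omega$ centred at $0$. By \eqref{taylor} and $g=\exp\Lambda$, every homogeneous term of the Taylor series of $F_X$ at $0$ lies in $\fm\fb$.

Now let $s_o\in\Omega$, and let $\theta$ be a linear functional on the jets of some finite order at $s_o$ which vanishes on $\fm\fb$. If $X'\in\cC$ is a polynomial tuple close to $X$, then $F_{X'}$ is defined and real analytic near the segment $[0,s_o]$. The function $\lambda\mapsto\theta\big(F_{X'}(\lambda\,\cdot)\big)$ is analytic near $[0,1]$. Its Taylor coefficients at $0$ are the values of $\theta$ on the homogeneous terms of $F_{X'}$, and hence vanish. Thus $\theta(F_{X'})=0$ and, letting $X'\to X$, also $\theta(F_X)=0$. Since ideals of formal power series are closed (Krull's Theorem), the Taylor series of $F_X$ at any $s_o\in\Omega$ lies in the ideal generated by $\fm\fb$.

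We now use Malgrange's Theorem \cite[Ch.~VI, \S1]{Ma}: {\it if $f_1,\ldots,f_q$ are real analytic on $\Omega$, and at each point the Taylor series of $F\in C^\infty(\Omega)$ lies in the ideal generated by those of the $f_i$, then $F=\sum f_i\psi_i$ with $\psi_i\in C^\infty(\Omega)$}. It gives $F_X=\sum_{j,a}s_jc_a(s)\psi_{ja}(s)$, where the $\psi_{ja}$ are smooth and $c_a$ runs through the coordinates of $\oL_{\leq K}$.
\end{proof}

The second lemma shows that a formula which works for one generic tuple works for all tuples of the class.

\begin{lem}\label{transfer}
Let $X$ be generic in $\cC$ and $P\in L_r$. If \eqref{gen} holds for $Y=P(X)$, then
\begin{equation}\label{formal}
\frac{\Lambda(s^{(h)})}{t_h}\to P\ \ \text{modulo}\ \fri\ ,\qquad\quad \frac{D_ig(s^{(h)})}{t_h}\to D_iP\ \ \text{modulo}\ \fJ\ .
\end{equation}
Moreover, with the same sequences, \eqref{gen} holds on $\bR^N$ for any $X'\in\cC$ and $Y=P(X')$.
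\end{lem}
\begin{proof}
Let $K\geq r$ be as in Lemma \ref{remainder}. By genericity, there are finitely many $y_a\in\cU$ such that $B\mapsto(B(X)|_{y_a})_a$ is injective on $\fg_{\leq K}$. Applying Lemma \ref{remainder} and \eqref{gen} at these points, we get
$$\|\oL_{\leq K}(s^{(h)})\|\leq C'\big(t_h+|s^{(h)}|\,\|\oL_{\leq K}(s^{(h)})\|\big)\ .$$
Hence $\|\oL_{\leq K}(s^{(h)})\|=O(t_h)$, and the error term in Lemma \ref{remainder} is $o(t_h)$ for any tuple and any point. Using the $y_a$ again, we see that $\oL_{\leq K}(s^{(h)})/t_h$ tends to the class of $P$. Since $K$ is arbitrarily large, this proves the first limit. Together with Lemma \ref{remainder}, it also proves the last claim.

Finally, $D_ig=\big(\sum_{q\geq0}\Lambda^q/(q+1)!\big)D_i\Lambda$. Along $s^{(h)}$ the first factor tends to $1$, while $D_i\Lambda/t_h\to D_iP$ modulo $\fJ$ by \eqref{DiJ}. This gives the second limit.
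\end{proof}

\begin{lem}\label{ranklemma}
Let $X$ be generic in $\cC$ and $P\in L_r$. Let $f_a,f'_b$ be finitely many elements of $A^*$ such that $\deg f_a\leq r-1$ and all products $f_af'_b$ vanish on $\fJ$. Then, for any $i$,
$$\nu(P(X))\geq\frac1r\rank\big(\langle f_af'_b,D_iP\rangle\big)_{a,b}\ .$$
\end{lem}
\begin{proof}
Let $\ell$ generate $P(X)$. By \eqref{foxg} and \eqref{grouplike},
$$\langle f_af'_b,D_ig(s)\rangle=\sum_{j:\,\ell_j=i}\int_0^{s_j}\langle f_a,g_{j-1}e^{\tau x_i}\rangle\,\langle f'_b,g_{j-1}e^{\tau x_i}\rangle\,d\tau\ .$$
The column vector $(\langle f_a,g_{j-1}e^{\tau x_i}\rangle)_a$ is a polynomial in $\tau$ of degree at most $r-1$, so it stays in a subspace of dimension at most $r$. Each integral is therefore a matrix of rank at most $r$, and the sum has rank at most $r|\ell|_i$. By \eqref{formal}, the matrix in the statement is a limit of multiples of such sums. Its rank is thus at most $r|\ell|_i\leq rn$.
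\end{proof}

\subsection{A nilpotent model}\label{model}
To use Lemma \ref{ranklemma}, we need a large {\it subalgebra} of $A^*$ which vanishes on $\fJ$. We obtain it from a system of very large dimension, all of whose functions can be recovered from systems of dimension $N$.

Fix integers $k>d\geq1$, and give the coordinate $y^j$ of $\bR^d$ the weight $j$. Let $\mu_1,\ldots,\mu_M$ be the monomials in $y^1,\ldots,y^d$ that are divisible by $(y^1)^d$ and have weight at most $k-1$. For some $c_d>0$ and all large $k$,
\begin{equation}\label{M}
c_dk^d\leq M\leq k^d\ .
\end{equation}
We add coordinates $z^1,\ldots,z^M$, where $z^a$ has weight $\omega_a:=1+\text{weight}(\mu_a)\leq k$. Define the tuples $X^o$ on $\bR^d$ and $\wt X$ on $\bR^{d+M}$ by
$$X^o_1=\wt X_1:=\p_1\ ,\qquad X^o_2:=\sum_{j=2}^d(y^1)^{j-1}\p_j\ ,\qquad\wt X_2:=X^o_2+\sum_{a=1}^M\mu_a(y)\frac{\p}{\p z^a}\ ,$$
and $X^o_i=\wt X_i:=0$ for $i>2$. For any $\phi\in\bR[y,z]$, we set
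$$\langle\wh\phi,Q\rangle:=\big(Q(\wt X)\phi\big)(0)\ ,\qquad Q\in A\ .$$

\begin{lem}\label{modellemma}\hfill
\begin{itemize}[leftmargin=25pt]
\item[\rm(a)] The iterated brackets of the $\wt X_i$ span $T_0\bR^{d+M}$, and those of length greater than $k$ vanish identically.
\item[\rm(b)] The map $\phi\mapsto\wh\phi$ is an injective algebra homomorphism into $A^*$. It sends the homogeneous polynomials of weight $j$ into $A^*_j$.
\item[\rm(c)] If $\cC=\cV_N$ with $N\geq d+1$, or $\cC=\cT_N$ with $N\geq d+2$, each $\wh\phi$ vanishes on $\fJ$.
\end{itemize}
\end{lem}
\begin{proof}
We use twice the following remark. If some vector fields span the tangent space at $0$, and a polynomial vanishes at $0$ together with all its iterated derivatives along them, then the polynomial is zero. This is seen by looking at its terms of lowest degree.

(a) Each $\wt X_i$ lowers weights by one and all coordinates have weight at most $k$. This gives the second claim. Set $Y_0:=\wt X_1$ and $Y_j:=(\ad\wt X_1)^j\wt X_2$ for $j\geq1$. At the origin, $Y_j$ projects onto $j!\,\p_{j+1}$ for $0\leq j\leq d-1$. It therefore suffices to show that the vertical fields
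$$[Y_{j_1},\ldots,[Y_{j_q},Y_d]\ldots]=\sum_a\big(Y_{j_1}\cdots Y_{j_q}\p_1^d\mu_a\big)\frac{\p}{\p z^a}\ ,\qquad q\geq0\ ,\ \ 0\leq j_1,\ldots,j_q\leq d-1\ ,$$
span the vertical space at $0$. If $\sum\lambda_adz^a$ annihilates all of them there, the remark gives $\p_1^d\sum\lambda_a\mu_a=0$. Since $\p_1^d$ is injective on the multiples of $(y^1)^d$, all $\lambda_a$ vanish.

(b) Multiplicativity is the Leibniz rule, the grading follows from the weights, and injectivity follows from (a) and the remark.

(c) For $\lambda\in\bR^M$, let $X^\lambda\in\cC$ be the tuple on $\bR^N$ given by $X^\lambda_2:=X^o_2+\sum\lambda_a\mu_a\p_{d+1}$ and $X_i^\lambda:=X^o_i$ for $i\neq2$. For any polynomial $\psi(y^1,\ldots,y^{d+1})$, the field $Z:=\psi\,\p_N$ lies in $\cW$. Since $\p_N$ commutes with all $X_i^\lambda$, we have $Q(\ad X^\lambda)Z=(Q(X^\lambda)\psi)\,\p_N$. Hence $Q(X^\lambda)\psi=0$ for any $Q\in\fJ$.

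The map $(y,z)\mapsto(y,\sum\lambda_az^a)\in\bR^{d+1}$ relates $\wt X$ to $X^\lambda$. Thus $\wh\phi$ vanishes on $\fJ$ whenever $\phi=\psi(y,\sum\lambda_az^a)$. These polynomials span $\bR[y,z]$, because the powers of linear forms span $\bR[z]$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{proof}
We proceed in three steps.

\smallskip
\noindent{\it Step 1: the upper bounds.}
Let $G$ be the simply connected group of the graded nilpotent Lie algebra $\fg/\bigoplus_{j>r}\fg_j$, and let $\delta:=\dim G=\dim\fg_{\leq r}$. We recall Krener's argument \cite{Kr}. Suppose that $s\mapsto e^{s_1x_{\ell_1}}\cdots e^{s_jx_{\ell_j}}\in G$ has rank $j<\delta$ at some point, so that it embeds a small open set onto a submanifold. The left invariant fields $x_i$ generate the Lie algebra, so they are not all tangent to this submanifold. Hence one more factor raises the rank to $j+1$ at some point.

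It follows that, for some pattern of length $\delta$, the products cover a non-empty open set $O\subset G$. For this pattern followed by its reverse, they cover the neighbourhood $OO^{-1}$ of the identity. The set of these products is invariant under the dilations of $G$, and is therefore all of $G$. In particular, $\exp P$ is attained at some $\sigma\in\bR^{2\delta}$. This means that $\oL_j(\sigma)=0$ for $j<r$ and that $\oL_r(\sigma)$ is the class of $P$. By \eqref{taylor}, we get \eqref{strong} with $n=2\delta$.

It remains to estimate $\delta$. By translation invariance, $B\in\fg_{\leq r}$ is determined by the $N$ components of $B(X)|_0$, regarded as polynomials in the variables $\p^\alpha X_i^j(0)$. Each monomial has at most $r$ factors and at most $r-1$ derivatives. If $\p^\alpha X_i^j(0)$ is given the weight $|\alpha|+1$, each monomial thus has weight at most $2r$.

For $\cC=\cV_N$, set $b:=N$. For $\cC=\cT_N$, no coefficient depends on $y^N$, so each monomial contains at most one factor $\p^\alpha a^N_i(0)$. We discard these variables, at the cost of a factor $1+pr^{N-1}$ in the count. The remaining coefficients depend on at most $b:=N-2$ coordinates. In both cases there are at most $pNj^{b-1}$ variables of weight $j$. For any $\tau>0$, the number of monomials of weight at most $2r$ is then bounded by $e^{2r\tau}\prod_{j\geq1}(1-e^{-j\tau})^{-pNj^{b-1}}$, whose logarithm is
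$$2r\tau+pN\sum_{q\geq1}\frac1q\sum_{j\geq1}j^{b-1}e^{-qj\tau}\leq2r\tau+C'\tau^{-b}\ .$$
Taking $\tau=r^{-1/(b+1)}$, we get $2\delta\leq\exp(Cr^{b/(b+1)})$. This proves all upper bounds.

\smallskip
\noindent{\it Step 2: the lower bounds in {\rm(i)} and {\rm(ii)}.}
We use the model with $d=N-2$ for (i) and $d=N-1$ for (ii), so that Lemma \ref{modellemma}(c) applies. Let $k$ be the largest integer with $4k^{d+1}\leq r$. By \eqref{M}, for large $r$,
\begin{equation}\label{choice}
M\geq c'r^{\frac d{d+1}}\ ,\qquad r-1-2Mk\geq k\ .
\end{equation}
It suffices to find $I$ of length $r$ with $\nu(X_I)\geq2^M/r^2$.

The $M$ polynomials $z^a(y^1)^{k-\omega_a}$ are algebraically independent and have weight $k$. Let $H_q$ be the space of forms of degree $q$ in them, and let $W_q$ be the set of the words $\lw(\wh\phi)$ with $0\neq\phi\in H_q$. These words have length $qk$. By Lemma \ref{modellemma}(b) and Gaussian elimination, $|W_q|=\dim H_q=\binom{M+q-1}{q}$. By Lemma \ref{words}, the operation $\star$ maps $W_M\times W_M$ into $W_{2M}$. Hence some word $w\in W_{2M}$ has $R$ distinct factorisations $w=u_a\star v_a$ with $u_a,v_a\in W_M$, where
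\begin{equation}\label{R}
R\geq\frac{|W_M|^2}{|W_{2M}|}=\binom{2M}{M}\prod_{j=0}^{M-1}\frac{M+j}{2M+j}\geq\frac{4^M}{2M+1}\cdot\frac1{2^M}\geq\frac{2^M}{r}\ .
\end{equation}
Since $\star$ is strictly monotone, $u_a$ determines $v_a$, and we may assume $u_1<\ldots<u_R$. Choose $\phi_a,\psi_a\in H_M$ with $\lw(\wh\phi_a)=u_a$ and $\lw(\wh\psi_a)=v_a$.

Now write $w=x_{i_1}\cdots x_{i_{2Mk}}$, set $m:=r-1-2Mk\geq k$ and define
\begin{equation}\label{theI}
I:=(i_1,\ldots,i_{2Mk},\underbrace{1,\ldots,1}_{m},2)\ .
\end{equation}
Let $P\in L_r$ be the bracket with multi-index $I$, and let $P_{>j}$ be the one obtained by deleting the first $j$ indices. By \eqref{foxbr},
\begin{equation}\label{D2P}
D_2P=wx_1^m-\sum_{j\leq|w|,\ i_j=2}x_{i_1}\cdots x_{i_{j-1}}P_{>j}\ .
\end{equation}
Each $P_{>j}$ in this sum has length at least $m+1>k$, so that $P_{>j}(\wt X)=0$. Consequently $\langle\wh\phi,D_2P\rangle=\langle\wh\phi,wx_1^m\rangle$ for any $\phi\in\bR[y,z]$.

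We apply Lemma \ref{ranklemma} to $f_a:=\wh\phi_a$ and $f'_b:=\wh\psi_b\,(\wh{y^1})^m$. Their products vanish on $\fJ$ by Lemma \ref{modellemma}(b) and (c). Since $\wh{y^1}=x_1^*$, Lemma \ref{words} gives
$$\lw(f_af'_b)=(u_a\star v_b)\,x_1^m\ .$$
This word equals $wx_1^m$ if $a=b$. It is smaller than $wx_1^m$ if $a<b$, because $u_a\star v_b<u_b\star v_b=w$. The matrix $(\langle f_af'_b,D_2P\rangle)$ is therefore triangular with non-zero diagonal. Hence $\nu(X_I)\geq R/r\geq2^M/r^2$.

\smallskip
\noindent{\it Step 3: the lower bound in {\rm(iii)}.}
Suppose that a pattern of length $n$ generates $P(X)$. By \eqref{formal} and homogeneity, the class of $P$ lies in the closure of the image of the polynomial map $\oL_r:\bR^n\to\fg_r$. If $n<\dim\fg_r$, this closure lies in a proper algebraic subset. There are finitely many such patterns, so that $\nu(P(X))\geq\dim\fg_r$ for almost every $P\in L_r$. We now take the model with $d=N$, choose $k$ as in Step 2, and show that $\dim\fg_r\geq2^M/r^2$. By \eqref{choice}, this concludes the proof.

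By Lemma \ref{modellemma}(a), there are brackets $B_1,\ldots,B_M\in L$ of lengths at most $k$ for which the matrix
$$E_{ab}:=\big(B_a(\wt X)z^b\big)(0)=\big((D_2B_a)(X^o)\mu_b\big)(0)$$
is invertible. For $\lambda\in\bR^M$, let $U^\lambda\in\cV_N$ be obtained from $X^o$ by adding $\sum\lambda_b\mu_b\p_N$ to $X_2^o$, and let $\beta_a(\lambda)$ be the last component of $B_a(U^\lambda)|_0$. Since $\p_N$ commutes with the $X^o_i$, formula \eqref{foxvar} shows that $(E_{ab})$ is the Jacobian matrix of $(\beta_a)$ at $\lambda=0$. The polynomials $\beta_a$ are thus algebraically independent.

Among the subsets $S=\{a_1<\ldots<a_q\}$ of $\{1,\ldots,M\}$, at least $2^M/((M+1)(Mk+1))\geq2^M/r^2$ have the same cardinality $q$ and the same total length $\kappa=\sum_{a\in S}\deg B_a$. For these subsets, put $m:=r-1-\kappa\geq k$ and
$$P_S:=(\ad B_{a_1})\cdots(\ad B_{a_q})(\ad x_1)^mx_2\in L_r\ .$$
By \eqref{foxbr}, $D_2P_S$ is the sum of $B_{a_1}\cdots B_{a_q}x_1^m$ and of terms $B_{a_1}\cdots B_{a_{j-1}}P'D_2B_{a_j}$ with $P'\in L$. Under $x_i\mapsto\ad U_i^\lambda$, the latter become differential operators of order at most $q+k-1<q+m$. The symbol of order $q+m$ of $(D_2P_S)(\ad U^\lambda)$, at the origin and at a covector $\xi$, is therefore the scalar
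$$\xi_1^m\prod_{a\in S}\big\langle\xi,B_a(U^\lambda)|_0\big\rangle\ .$$
If $\sum c_SP_S\in\fri$, then by \eqref{DiJ} the same combination of symbols vanishes identically in $\xi$ and $\lambda$. Cancelling $\xi_1^m$ and setting $\xi=dy^N$, we get $\sum c_S\prod_{a\in S}\beta_a=0$, so that all $c_S$ vanish. Hence the $P_S$ are linearly independent in $\fg_r$.\qed

\section{Two corollaries of the proof}\label{sect5}
The lemmas of \S\ref{lemmas} also show that the subexponential bounds of Theorem \ref{main} fail as soon as either $p$ or $N$ is allowed to be as large as $r$. In the first case, not a single flow of the classical commutator can be spared.

\begin{cor}\label{distinct}
Let $X$ be generic in $\cV_N$, $N\geq1$, and let $I$ consist of $r\geq2$ pairwise distinct indices. Then $\nu(X_I)=n_r=2^r+2^{r-1}-2$.
\end{cor}
\begin{proof}
We may assume that $I=(1,\ldots,r)$. Let $P\in L_r$ be the corresponding bracket and let $\ell$ generate $X_I$. We claim that $|\ell|_i\geq2^i$ for $1\leq i\leq r-1$. Exchanging the last two indices only changes the sign of $P$, which plays no role below, so the same argument gives $|\ell|_r\geq2^{r-1}$. These bounds add up to $n_r$, and the corollary follows.

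Fix $i\leq r-1$. By \eqref{foxbr}, \eqref{foxg} and \eqref{formal},
\begin{equation}\label{points}
\frac1{t_h}\sum_{j:\,\ell_j=i}(g_j-g_{j-1})(s^{(h)})\ \longrightarrow\ -x_1\cdots x_{i-1}P_{>i}\,x_i\qquad\text{modulo}\ \fJ\ .
\end{equation}
Let $S:=\{1,\ldots,i\}\cup\{r\}$. For $a\in\bR^S$, define $X^a\in\cV_N$ by $X_j^a:=a_j\p_1$ for $j\in S$, $X^a_j:=-y^1\p_1$ for $i<j<r$, and $X_j^a:=0$ for $j>r$. Let $Z:=e^{y^1}\p_1$. With any formal series $Q=\sum Q_j$ we associate the matrix over $\bR[[\tau]]$
$$\Theta(Q)_{a,a'}:=\sum_{j\geq0}\tau^j\,dy^1\big(Q_j(\ad X^{a+a'})Z\big)\big|_0\ ,\qquad a,a'\in\{0,1\}^S\ .$$
The linear map $\Theta$ vanishes on $\fJ$.

If $Q$ is a product of exponentials, $\Theta(Q)_{a,a'}$ is the Taylor series of the first component of $(\Psi^*Z)|_0$, where $\Psi$ is the corresponding composition of flows of $\tau X^{a+a'}$. This composition has the form $y^1\mapsto\alpha y^1+\beta\cdot(a+a')$, with $\alpha(\tau)>0$ and $\beta(\tau)\in\bR^S$ independent of $a,a'$. Thus $\Theta(Q)_{a,a'}=\alpha^{-1}e^{\beta\cdot a}e^{\beta\cdot a'}$, a matrix of rank one. It follows that all minors of order greater than $2|\ell|_i$ vanish for the image under $\Theta$ of the left hand side of \eqref{points}. The same then holds for the limit.

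On the other hand, $P_{>i}(X^a)=a_r\p_1$ and $[\p_1,Z]=Z$. The limit matrix therefore has entries $-\tau^r\prod_{j\in S}(a_j+a'_j)$. It is a non-zero multiple of the $(i+1)$-th Kronecker power of the invertible matrix $\left(\begin{smallmatrix}0&1\\1&2\end{smallmatrix}\right)$. Hence $2^{i+1}\leq2|\ell|_i$.
\end{proof}

\begin{cor}\label{largeN}
Let $N\geq r\geq9$ and let $X$ be generic in $\cV_N$. Then there is $I\in\{1,2\}^r$ with $\nu(X_I)\geq\frac1r\,2^{\lfloor(r-1)/8\rfloor}$.
\end{cor}
\begin{proof}
First, $\fJ\cap A_{r-1}=0$. Indeed, given a word $x_{j_1}\cdots x_{j_{r-1}}$, let $T_i$ be the sum of the elementary matrices $E_{a,a+1}$ over those $a$ with $j_a=i$. For $Q\in A_{r-1}$, the $(1,r)$ entry of $Q(T)$ is the coefficient of this word in $Q$. Moreover, the bracket with the linear field $y\mapsto-T_iy$ acts on constant fields as $T_i$. Hence all coefficients of any $Q\in\fJ\cap A_{r-1}$ vanish.

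Let $k:=\lfloor(r-1)/8\rfloor$, $w:=(x_1x_2)^{2k}$ and $m:=r-1-4k\geq4k$. Define $I$ and $P$ from $w$ and $m$ as in \eqref{theI}, so that \eqref{D2P} holds. Put $b_1:=x_1x_2x_2$, $b_2:=x_1x_1x_2$ and, for $\epsilon\in\{1,2\}^k$,
$$u_\epsilon:=x_{\epsilon_1}\cdots x_{\epsilon_k}x_1^{m-k}\ ,\qquad v_\epsilon:=b_{\epsilon_1}\cdots b_{\epsilon_k}x_1^k\ .$$
Their lengths are at least $4k$ and add up to $r-1$. Since $\Delta P_{>j}=P_{>j}\otimes1+1\otimes P_{>j}$, each term of $\Delta(x_{i_1}\cdots x_{i_{j-1}}P_{>j})$ has a tensor factor of degree at most $j-1<4k$. By \eqref{D2P}, $\langle u_\epsilon^*v_{\epsilon'}^*,D_2P\rangle$ is thus the number of ways of interleaving $u_\epsilon$ and $v_{\epsilon'}$ into $wx_1^m$.

In such an interleaving, the word $b_{\epsilon'_1}\cdots b_{\epsilon'_k}$ lies inside $w$, because it ends with $x_2$. It has $3k$ letters and $k$ pairs of equal adjacent letters, and each pair forces it to skip a letter of the alternating word $w$. Since $|w|=4k$, it skips exactly one letter at each pair and no other. The skipped letters spell $x_{\epsilon'_1}\cdots x_{\epsilon'_k}$. An interleaving therefore exists if and only if $\epsilon=\epsilon'$. The matrix has rank $2^k$, and Lemma \ref{ranklemma} gives the claim.
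\end{proof}

\begin{example}
The word $w$ in Step 2 was found by the pigeonhole principle. In the lowest dimensions, an expensive bracket can be written down. For $q\geq2$, let
$$I=(1,2,\ 1,1,2,\ 1,1,1,2,\ \ldots,\ \underbrace{1,\ldots,1}_{q},2)\ ,\qquad r=\frac{q(q+3)}2\ .$$
We claim that {\it if $X$ is generic in $\cV_N$ with $N\geq2$, or in $\cT_N$ with $N\geq3$, then}
$$\nu(X_I)\geq\frac{2^{q-1}}{r}=2^{(1+o(1))\sqrt{2r}}\ .$$

Take the model with $d=1$ and $k=q$. Then $M=q-1$, $\mu_a=(y^1)^a$ and $\wh{z^a}=a!\,(x_1^ax_2)^*$. For $S=\{a_1<\ldots<a_j\}\subset\{1,\ldots,M\}$, put $z_S:=\prod_{a\in S}z^a$. In any interleaving of the words $x_1^ax_2$, $a\in S$, the $b$-th letter $x_2$ is preceded by at least $a_1+\ldots+a_b$ letters $x_1$. Hence
$$\lw(\wh{z_S})=x_1^{a_1}x_2\cdots x_1^{a_j}x_2\ .$$
These $2^M$ words are distinct. Moreover, $\lw(\wh{z_S})\star\lw(\wh{z_{S^c}})$ equals $w:=x_1x_2\,x_1^2x_2\cdots x_1^Mx_2$ for every $S$, and $I$ is built from $w$ as in \eqref{theI} with $m=k$.

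Apply Lemma \ref{ranklemma} to $f_S:=\wh{z_S}$ and $f'_{S}:=\wh{z_{S^c}}\,(\wh{y^1})^m$. The entry $\langle f_Sf'_{S'},D_2P\rangle$ vanishes unless $z_S$ and $z_{S'}$ have the same weight. As in Step 2, each of the resulting diagonal blocks is triangular with non-zero diagonal. The rank is thus $2^{q-1}$, which proves the claim.
\end{example}

By Theorem \ref{main}(i), for generic strictly triangular systems on $\bR^3$ this explicit bracket is as expensive as any bracket of its length, up to the constant in the exponent. For generic vector fields on the plane, Theorem \ref{main}(ii) places the exponent of the most expensive bracket between $1/2$ and $2/3$, and its exact value remains open.

\end{document}
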